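# The Rate $m^{-1/2}$ of the Vectorial Kernel Orthogonal Greedy Algorithm is Sharp for Smooth Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** The vectorial kernel orthogonal greedy algorithm (VKOGA), or $f/P$-Greedy algorithm, always adds the center that reduces the native space error most. Wirtz and Haasdonk proved the rate $m^{-1/2}$ for it. They asked whether this can be brought closer to the much faster decay seen in practice, and how the algorithm compares with residual maximization. We show that the exponent $1/2$ cannot be improved for Gaussians, inverse multiquadrics and other infinitely smooth radial kernels. In dimension $d\ge4$, arbitrarily near any convex body there is a convex body on which the exact algorithm has error of order precisely $m^{-1/2}$ for a finite vectorial combination of kernel translates and their first derivatives. For Gaussians, residual maximization has error $O(\exp(-cm^{1/d}))$ on the same problem. If any tolerance is allowed in the maximization, scalar targets and $d\ge3$ suffice. With a tolerance we also show that on no convex body in dimension $d\ge2$ is an exponent above $1/2$ valid for all analytic kernels.

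**Keywords** greedy approximation, kernel methods, orthogonal least squares, lower bounds, Hermite interpolation

Greedy kernel algorithms build sparse interpolants one center at a time. The $f$-Greedy rule, whose vectorial form is WSOGA2 [6], takes the point of largest residual. The $f/P$-Greedy rule [8], whose vectorial form is the VKOGA of Wirtz and Haasdonk [17], divides the residual by the power function and is optimal in each single step. It is also known as orthogonal least squares and as sequential Bayesian quadrature [4]. Following the approach of [3], the rate $m^{-1/2}$ is established in [17] for targets with summable kernel coefficients. Two questions are left open there: whether the distance between this bound and the observed exponential decay can be reduced (§2.2, §5), and how VKOGA and WSOGA2 compare after the same number of steps (§4.1).

For the other common rules, smoothness of the kernel has since been shown to accelerate convergence [10, 11, 16], partly by means of the entropy estimates of [7, 12]. Karvonen and Santin [5] recently obtained such native space bounds for the whole scale of $\beta$-greedy rules. At $\beta=\infty$, which is $f/P$-Greedy, their general bound loses all dependence on smoothness and returns to $m^{-1/2}$. They also show that this loss disappears for Sobolev kernels and targets generated by suitable positive doubling measures. One might therefore expect it to be an artifact of the proofs.

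We show that the loss is real. For every sufficiently smooth radial kernel in the sense of Definition 1, we find a dense set of convex bodies, each with a fixed target, for which
$$c\,m^{-1/2}\le\|f-f^m\|\le C\,m^{-1/2}\qquad\text{for all }m\ge1$$
(Theorem 1). The maximization is exact, extends over the whole body, and has a unique solution in every step. As a consequence, the exponent in [17] is optimal on the class considered there for all infinitely smooth kernels of this type. For Matérn kernels, the best possible exponent tends to $1/2$ as the smoothness grows (Theorem 2). The locally optimal rule can thus need exponentially more centers than WSOGA2 (Corollary 1). A second construction, which uses a tolerance and a particular family of analytic kernels, works on every convex body, including the square (Theorem 3).

Our main tool is the limit analysis of [17, Theorem 1]: a center placed very near an old one acts as a directional derivative. We use the direction as a control that prescribes the next gain. The resulting Hilbert space configuration resembles an abstract example of Burusheva and Temlyakov [2, Theorem 3.1]. The work lies in realizing it with a given kernel while all other points of a convex body offer less gain. To fix the first steps we adapt the observation of [13] that orthogonal least squares can be led to any subset of a finite dictionary.

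Section 1 fixes notation. Sections 2 and 3 contain the two constructions, Section 4 compares the algorithms, and Section 5 states what remains open.

## 1 Preliminaries

### 1.1 Remainders, gains and algorithms

Let $K$ be a strictly positive definite kernel on $\mathbb R^d$ with $K(x,x)=1$ and reproducing kernel Hilbert space $\mathcal H$, and write $K_x=K(x,\cdot)$. The domain $\Omega$ is a convex body, that is, a compact convex set with interior points. All our targets lie in the closed span of $\{K_x:x\in\Omega\}$, so their norms agree with those of the native space over $\Omega$.

For finite $X$, let $Q_X$ be the orthogonal projection onto the functions vanishing on $X$. The power function and the orthonormal remainders are
$$P_X(x)=\|Q_XK_x\|,\qquad \phi^X_x=Q_XK_x/P_X(x)\quad(x\notin X).$$
Thus $|u(x)|\le\|u\|P_X(x)$ whenever $u$ vanishes on $X$. On $\mathcal H^q$, projections and scalar products with $u\in\mathcal H$ act componentwise. The gain function of $f\in\mathcal H^q$ is
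$$G_{X,f}(x)=|\langle f,\phi_x^X\rangle|^2=|Q_Xf(x)|^2/P_X(x)^2 .$$

**Algorithm 1 (VKOGA with parameter $\gamma\in(0,1]$)** Start with $X=\emptyset$. In each step add to $X$ a point $x\in\Omega\setminus X$ with $G_{X,f}(x)\ge\gamma^2\sup_{\Omega\setminus X}G_{X,f}$. After $m$ steps set $f^m=f-Q_Xf$.

The exact algorithm of [17] has $\gamma=1$. Since the supremum need not be attained [15], a tolerance $\gamma<1$ is customary [5, 11]. WSOGA2 maximizes $|Q_Xf(x)|$ instead.

Let $\mathcal H^q_M$ consist of the $f$ whose components have the form $\sum_k\alpha_kK_{y_k}$ with $y_k\in\Omega$ and $\sum_k|\alpha_k|\le M$. For these targets and $\gamma=1$, [17, Theorem 3] gives
$$\|f-f^m\|\le\sqrt q\,M(1+m/q)^{-1/2}.\tag{1}$$

To compare a candidate $x^*\notin X$ with other points, put $X'=X\cup\{x^*\}$, $v=\phi^X_{x^*}$, $c=\langle f,v\rangle$ and $R=Q_{X'}f$. Then
$$G_{X,f}(x^*)=|c|^2,\qquad G_{X,f}(x)=\frac{|c\,v(x)+R(x)|^2}{v(x)^2+P_{X'}(x)^2}.\tag{2}$$

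### 1.2 Smooth radial kernels

**Definition 1 (Admissible kernels)** Let $r>d/2+3$ be an integer. We call $K$ *admissible of order $r$* if
$$K(x,y)=\kappa(|x-y|)=\int e^{i\omega\cdot(x-y)}\hat\kappa(\omega)\,d\omega,$$
where $\kappa'(t)<0$ for $t>0$, the density $\hat\kappa>0$ is locally bounded away from zero, and $\int|\omega|^{2r}\hat\kappa<\infty$.

Gaussians and inverse multiquadrics are admissible of every such order. The Matérn kernel with $\hat\kappa\propto(1+|\omega|^2)^{-\nu-d/2}$ is admissible for $d/2+3<r<\nu$.

For admissible $K$, the squared norm is a multiple of $\int|\hat u|^2/\hat\kappa$, and $x\mapsto K_x$ is a $C^r$ map into $\mathcal H$, cf. [14, Chapter 10]. Its directional derivative $D_wK_x$ represents $u\mapsto w\cdot\nabla u(x)$. Since $\hat\kappa>0$, values and first partial derivatives at distinct points are linearly independent functionals.

For $z\in X$, the map $w\mapsto Q_XD_wK_z$ is therefore injective, and $Q_XK_x=Q_XD_{x-z}K_z+o(|x-z|)$. Hence
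$$P_X(x)\ge c_X\operatorname{dist}(x,X)\quad\text{on bounded sets.}\tag{3}$$
For a $C^1$ curve with $y(0)=z$ and $y'(0)=w\ne0$, we also recover the Hermite limit of [17]:
$$\phi^X_{y(h)}\to Q_XD_wK_z/\|Q_XD_wK_z\|\qquad(h\downarrow0).\tag{4}$$

**Lemma 1 (Auxiliary seminorm)** *For every open ball $U$ there are a Hilbert seminorm $[\cdot]$ on $\mathcal H$ and a number $T$ with the following properties. The function $u$ and its derivatives up to order three are bounded on $U$ by $[u]$, and $\sum_n[v_n]^2\le T$ for every orthonormal sequence. In particular, $[u]\le\sqrt T\|u\|$.*

*Proof.* Take a large multiple of the $W_2^r(U)$ norm. The first property is the Sobolev embedding. The second follows by integrating Bessel's inequality $\sum_n|\partial^\alpha v_n(x)|^2\le\|\partial_x^\alpha K_x\|^2$ for $|\alpha|\le r$. □

For vectorial $u$ we set $[u]^2=\sum_i[u_i]^2$.

## 2 Slow convergence for radial kernels

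Fix an admissible kernel, a convex body $B$ and a point outside $B$. After a rigid motion this point is $0$, and $x_d\ge2\alpha|x|>0$ on $B$ for some $\alpha\in(0,1/2]$. Apply Lemma 1 to a ball $U\supset B$ centered at $0$. Until the end of Section 2.3, constants in $O(\cdot)$ depend only on these data.

We will place all centers near $0$ on the zero set of one function $F$. This keeps the power function large, and hence the gain small, on the rest of the body.

### 2.1 The geometry

Let $N_*$ represent $u\mapsto\partial_du(0)$, so that $N_*(x)=-\kappa'(|x|)x_d/|x|$. On the cone $\mathcal C=\{x\in U:x_d\ge\alpha|x|\}$, it is at least a positive multiple of $|x|$. By Lemma 1 there are $c_0,\eta>0$ such that $F(0)=0$ and $\|F-N_*\|\le2\eta$ imply
$$\|F\|\ge c_0,\qquad\partial_dF(0)\ge c_0\|F\|,\qquad F(x)\ge c_0\|F\|\,|x|\ \text{ on }\mathcal C.\tag{5}$$

Write $x=(\bar x,x_d)$. We fix $\beta>0$ such that some function vanishing on the paraboloid $S=\{x_d=\beta|\bar x|^2/2\}$ lies within distance $\eta$ of $N_*$. To find it, approximate $\hat N_*$ by a $C_c^\infty$ function that is odd in $\omega_d$. Such a function is the $\omega_d$-derivative of a $C_c^\infty$ function. So $N_*$ is within $\eta/2$ of some $x_d\chi$ with $\hat\chi\in C_c^\infty$, and we can use $(x_d-\beta|\bar x|^2/2)\chi$ with small $\beta$.

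Let $\varepsilon>0$ be small and put $\delta=\alpha\varepsilon/2$.

**Lemma 2 (Initial centers)** *There is a finite set $X_0\subset S\cap\{|x|<\delta\}$ containing $0$ such that:*

*(i) every $u\in\mathcal H$ vanishing on $X_0$ satisfies, for $i,j<d$,*
$$|\partial_iu(0)|\le\varepsilon[u],\qquad|\partial_i\partial_ju(0)+\beta\delta_{ij}\partial_du(0)|\le\varepsilon[u];$$

*(ii) every $\psi=Q_{X_0}D_wK_0$ with $w_d=0$ satisfies $[\psi]\le\varepsilon\|\psi\|$.*

*Proof.* Take a dense sequence of distinct points of $S\cap\{|x|<\delta\}$ starting with $0$. We show that every sufficiently long initial segment works.

If (i) failed for arbitrarily long segments, counterexamples with $[u]=1$ would have a subsequence converging in $C^2$ near $0$. The limit would satisfy $u(\bar x,\beta|\bar x|^2/2)=0$ near $0$. Differentiation shows that the left-hand sides in (i) vanish for this limit, a contradiction.

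For (ii), orthonormalize the translates along the sequence to obtain $v_1,v_2,\dots$. Their closed span contains $D_wK_0$, since $w$ is tangent to $S$. For a segment of length $l$ we thus have $[\psi]^2\le\|\psi\|^2\sum_{i>l}[v_i]^2$, and the sum tends to zero. □

The next lemma says that, for functions vanishing on $X_0$, every move into the body acts like the same derivative $\partial_d$.

**Lemma 3 (Inward directions)** *Let $F$ vanish on $X_0$ with $\|F-N_*\|\le2\eta$. Put $Z=\{x:|x|<\delta,\ F(x)=0\}$, let $X_0\subset Y\subset Z$, and let $\Omega=\operatorname{conv}(B\cup Y)$. If $\varepsilon$ is small, then $Z$ is a $C^1$ hypersurface and every $x\in\Omega$ with $|x|>\varepsilon$ lies in $\mathcal C$.*

*For $x\in\Omega$ with $|x|\le\varepsilon$, there are finitely many $y_j\in Y$ and numbers $\lambda_j,\mu\ge0$ such that*
$$u(x)=\sum_j\lambda_ju(y_j)+\mu\big(\partial_du(0)+O(\varepsilon[u])\big)\tag{6}$$
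*for all $u\in\mathcal H$ vanishing on $X_0$. At such points $F(x)\ge c_0\|F\|\mu/2$. In particular, $F\ge0$ on $\Omega$.*

*Proof.* Let $n_d$ be the last coordinate vector. Lemma 2 gives
$$\nabla u(\zeta)=\partial_du(0)\,n_d+O(\varepsilon[u])\qquad(|\zeta|\le\varepsilon).\tag{7}$$
For $u=F$, this and (5) show that $\partial_dF>0$ on $Z$. By Rolle's theorem they also give $|y_d-y_d'|=O(\varepsilon|y-y'|)$ for $y,y'\in Z$.

Write $x=(1-\lambda)z+\lambda b$ with $b\in B$ and a convex combination $z=\sum_j\lambda_jy_j$. Then $x_d\ge2\alpha(|x|-\delta)-\delta$, which is at least $\alpha|x|$ if $|x|>\varepsilon$.

Now let $|x|\le\varepsilon$. By (7),
$$u(x)=u(z)+\lambda b_d\big(\partial_du(0)+O(\varepsilon[u])\big).$$
Put $V=\sum_j\lambda_j|y_j-z|^2=\frac12\sum_{i,j}\lambda_i\lambda_j|y_i-y_j|^2$. The last coordinate contributes only $O(\varepsilon^2V)$ to this variance. Taylor expansion at $z$ and Lemma 2(i) therefore give
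$$u(z)=\sum_j\lambda_ju(y_j)+\tfrac12\beta V\big(\partial_du(0)+O(\varepsilon[u])\big).$$
This proves (6) with $\mu=\lambda b_d+\beta V/2$. The claims on $F$ follow from (5) and (6). □

### 2.2 Steering the Hermite limits

Let $d\ge4$, and set $A=10/c_0$ and $\Lambda=\exp(A^2(T+1))$. We choose first $L$ large, then $\vartheta>0$ small, and finally $\varepsilon$ small in terms of both. For the points to be constructed, write
$$X_n=X_0\cup\{x_1,\dots,x_n\},\quad Q_n=Q_{X_n},\quad P_n=P_{X_n},\quad v_n=\phi^{X_{n-1}}_{x_n}.$$

Put $N=Q_0N_*$. The choice of $\beta$ gives $\|N-N_*\|\le\eta$. The functions in Lemma 2(ii) form a space of dimension $d-1$, which thus contains orthonormal $\psi_1,\psi_2\perp N$. With $\sin\theta=\vartheta L^{-1/2}/\|N\|$, define
$$\bar g_1=L^{-1/2}\Big(\cos\theta\,\psi_1+\sin\theta\,\frac N{\|N\|}\Big),\qquad\bar g_2=2L^{-1/2}\psi_2,\qquad F=N-\vartheta\bar g_1 .$$
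Then $F$ satisfies the assumptions of Lemma 3 and is orthogonal to $\bar g_1$ and $\bar g_2$. Consequently $\bar g_i=Q_0D_{b_i}K_0$ with independent vectors $b_1,b_2$ tangent to $Z$ at $0$.

Extend these vectors to continuous, independent tangent fields $b_i(y)$ for $y\in Z$ near $0$, and set
$$g(y)=\big(D_{b_1(y)}K_y,\ D_{b_2(y)}K_y\big)\in\mathcal H^2 .$$
Both components are orthogonal to $F$. Let $\Gamma_n(y)$ be the inverse Gram matrix of $Q_ng(y)$. Then $\Phi_n(y)=\Gamma_n(y)Q_ng(y)$ is the dual basis, with Gram matrix $\Gamma_n(y)$. Once $y$ is fixed we drop this argument, and $\Phi_n(x)$ denotes a function value.

**Lemma 4 (Prescribed gains)** *There are distinct points $x_n\in Z\setminus X_0$ converging to some $y\in Z\setminus\bigcup_nX_n$, and numbers $1=t_1\le t_2\le\dots\le\Lambda$, with the following properties. With $g=g(y)$, $s_n=L+\sum_{j\le n}t_j^2$ and $p_n=(-1,2(-1)^n)$, uniformly in $n$:*

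*(a) $s_n\Gamma_n^{-1}=\operatorname{diag}(1,4)+O(1/L)$ and $s_n\langle g,v_n\rangle=t_n(p_n+O(1/L))$;*

*(b) $[\Phi_n]\le t_{n+1}/A$;*

*(c) $\partial_d\Phi_n(0)=\vartheta((1,0)+O(\varepsilon))$ and $|\partial_dv_n(0)|\le\vartheta$;*

*(d) $\|\phi^{X_{n-1}}_z-v_n\|\le\varepsilon/s_n$ for $z\in\{x_n,x_{n+1},\dots\}\cup\{y\}$.*

*Proof.* **Update formulas.** For any choice of points and of $y$, the components of $Q_ng(y)$ are independent. So $v_n$ is a positive multiple of $E_n+a_n\cdot Q_{n-1}g$, with a unique $a_n\in\mathbb R^2$ and a unique unit vector $E_n$ that vanishes on $X_{n-1}$ and is orthogonal to $g$. We have
$$\Phi_n=\Phi_{n-1}-a_nE_n,\qquad\Gamma_n=\Gamma_{n-1}+a_na_n^T,\qquad\langle g,v_n\rangle=\frac{\Gamma_{n-1}^{-1}a_n}{(1+a_n^T\Gamma_{n-1}^{-1}a_n)^{1/2}}.\tag{8}$$
Indeed, the components of $\Phi_{n-1}-a_nE_n$ lie in the span of $Q_{n-1}g$ and $v_n$, are orthogonal to $v_n$, and are biorthogonal to $g$. This proves the first formula, and the others follow by taking scalar products. For fixed $y$ the $E_n$ are orthonormal, because $E_n$ lies in the span of $g$ and the translates at $X_n$.

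**Start.** At $y=x_0:=0$ we have $\Gamma_0=L\operatorname{diag}(1,\frac14)$ and $[\Phi_0]=O(\sqrt L\,\varepsilon+\vartheta)<1/A$. Choose a compact neighborhood $Z_0$ of $0$ in $Z$ on which
$$[\Phi_0(y)]<1/A,\qquad|\Gamma_0(y)-\Gamma_0(0)|\le1,\qquad|\langle u,g_1(y)-g_1(0)\rangle|\le\varepsilon[u]\quad(u\in\mathcal H).\tag{9}$$

**Induction.** Suppose that $[\Phi_{n-1}(y)]<t_n/A$ on a compact neighborhood $Z_{n-1}$ of $x_{n-1}$ in $Z$. Take $y=x_{n-1}$ for the moment. The functions $Q_{n-1}D_wK_y$, with $w$ tangent to $Z$, form a space of dimension $d-1\ge3$. It contains both components of $Q_{n-1}g(y)$, and hence also a unit vector $\hat E_n$ orthogonal to them. Put
$$\hat a_n=t_n\big(-1,\tfrac12(-1)^n\big),\qquad t_{n+1}^2=t_n^2\big(1+2A^2[\hat E_n]^2\big).$$
By the parallelogram law, we can choose the sign of $\hat E_n$ so that
$$[\Phi_{n-1}-\hat a_n\hat E_n]^2\le[\Phi_{n-1}]^2+|\hat a_n|^2[\hat E_n]^2<t_{n+1}^2/A^2 .$$

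There is a tangent vector $w$ with $Q_{n-1}D_wK_y=\hat E_n+\hat a_n\cdot Q_{n-1}g(y)$. Place $x_n$ on a curve in $Z$ that leaves $x_{n-1}$ in direction $w$. By (4), $(E_n(y),a_n(y))\to(\hat E_n,\hat a_n)$ as both $x_n$ and $y$ tend to $x_{n-1}$.

We can therefore choose $x_n$, and a compact neighborhood $Z_n\subset Z_{n-1}\setminus X_{n-1}$ of it with diameter at most $2^{-n}$, such that for all $y\in Z_n$
$$[\Phi_n(y)]<t_{n+1}/A,\qquad|a_n(y)-\hat a_n|\le2^{-n}/L,\qquad[\hat E_n]^2\le[E_n(y)]^2+2^{-n}.$$
Shrinking $Z_n$ gives the inequality in (d) for all $z\in Z_n$.

**Conclusion.** Let $y$ be the common point of the $Z_n$. Then (b) and (d) hold. Lemma 1 gives $\sum_n[\hat E_n]^2\le T+1$, so $t_n\le\Lambda$.

The off-diagonal entry of $\sum_{j\le n}\hat a_j\hat a_j^T$ is an alternating sum of monotone bounded terms, and is thus bounded. Hence (8) yields $\Gamma_n=s_n\operatorname{diag}(1,\frac14)+O(1)$, and (a) follows.

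Finally, $\Phi_n$ and $v_n$ vanish on $X_0$ and are orthogonal to $F$. For any such function $u$,
$$\partial_du(0)=\langle u,N\rangle=\vartheta\langle u,\bar g_1\rangle=\vartheta\langle u,g_1(0)\rangle .$$
Now (c) follows from $\|\bar g_1\|\le1$, from (9) and from $\langle\Phi_n,g_1(y)\rangle=(1,0)$. □

### 2.3 Algorithm analysis

Let $Y=\bigcup_nX_n\cup\{y\}$ and $\Omega=\operatorname{conv}(B\cup Y)$. This is a convex body, since $Y$ is compact. For $q>2$ we pad $g$ and vectors in $\mathbb R^2$ with zeros.

**Proposition 1 (Unique maximizers)** *Let $n\ge1$, $q\ge2$ and $e\in\mathcal H^q$ with $\|e\|\le\varepsilon/s_n$. Then $x_n$ is the unique maximizer of $G_{X_{n-1},g+e}$ on $\Omega\setminus X_{n-1}$.*

*Proof.* Put $c=\langle g+e,v_n\rangle$ and $R=Q_n(g+e)$. We write $o(1)$ for $O(1/L+\varepsilon/\vartheta)$, which is as small as we wish. By (a), $s_nc=t_n(p_n+o(1))$, and so $|c|\ge t_n/s_n$. Let $x\in\Omega\setminus X_n$.

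**Far points.** If $|x|>\varepsilon$, then $P_{n-1}(x)\ge F(x)/\|F\|\ge c_0|x|$. Since $\Phi_{n-1}(0)=0$, properties (a) and (b) give
$$|Q_{n-1}g(x)|\le\frac5{s_n}\,\frac{t_n}A\,|x|=\frac{t_n}{2s_n}\,c_0|x|.$$
The square root of the gain is thus at most $(t_n/2+\varepsilon)/s_n<|c|$.

**Near points.** Let $|x|\le\varepsilon$. With the representation (6), put
$$\Sigma=\sum_j\lambda_jv_n(y_j),\qquad\Sigma'=\sum_j\lambda_jP_n(y_j).$$
For $z\in Y$, property (d) gives $v_n(z)\ge P_{n-1}(z)/2$ and $P_n(z)\le\varepsilon P_{n-1}(z)$. Hence $0\le\Sigma'\le2\varepsilon\Sigma$. Using (a) and (d) with index $n+1$, together with $\|Q_ng\|\le1$, we also get
$$s_nR(z)=P_n(z)\,t_{n+1}(p_{n+1}+o(1))\qquad(z\in Y).$$
By (a)–(c), $[s_nR]=O(1)$ and $s_n\partial_dR(0)=\vartheta((1,0)+o(1))$. So (6) yields
$$\begin{aligned}s_nR(x)&=\Sigma'\,t_{n+1}(p_{n+1}+o(1))+\mu\vartheta\,((1,0)+o(1)),\\ v_n(x)&=\Sigma+O(\vartheta\mu),\qquad P_n(x)\ge c_0\mu/2.\end{aligned}\tag{10}$$

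The cosines of the angles that $p_n$ makes with $p_{n+1}$ and with $(1,0)$ are $-3/5$ and $-1/\sqrt5$. With $\rho=|R(x)|/|c|$, it follows that
$$c\cdot R(x)\le-\tfrac13|c|^2\rho,\qquad\rho=O(\varepsilon\Sigma+\vartheta\mu).$$
If $v_n(x)\ge2\rho$, then
$$|c\,v_n(x)+R(x)|^2\le|c|^2\big(v_n(x)^2-\tfrac23\rho\,v_n(x)+\rho^2\big)\le|c|^2v_n(x)^2 .$$
If $v_n(x)<2\rho$, then $\Sigma=O(\varepsilon\Sigma+\vartheta\mu)$, so $\Sigma=O(\vartheta\mu)$. In that case $|v_n(x)|+\rho=O(\vartheta)P_n(x)<P_n(x)$.

Since $P_n(x)>0$, formula (2) gives a gain strictly below $|c|^2$ in both cases. □

### 2.4 Convergence analysis

**Theorem 1 (Exact order of convergence)** *Let $K$ be admissible and let $B\subset\mathbb R^d$ be a convex body. Assume one of the following:*

- *(E) $\gamma=1$ and $q\ge d\ge4$;*
- *(T) $\gamma<1$, $d\ge3$ and $q\ge1$.*

*Then every neighborhood of $B$ contains a convex body $\Omega\supset B$ with the following property. There is an $f\in\mathcal H^q$, whose components are finite combinations of translates and first derivatives of translates centered in $\Omega$, for which Algorithm 1 has a run with*
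$$\|f-f^m\|\asymp m^{-1/2},\qquad\sup_\Omega|f-f^m|\asymp m^{-1}\qquad(m\ge1).$$
*In case (E), every supremum is attained at exactly one point, so this is the only run.*

*Proof.* Choosing the point $0$ near $B$ and $\varepsilon$ small puts $\Omega$ in the given neighborhood.

**Case (E).** It remains to make the algorithm select $X_0=\{z_1,\dots,z_l\}$ first. Let $P^j$ be the power function of $\{z_1,\dots,z_j\}$, and let $v^j$ be the orthonormal remainder belonging to step $j$. We define, backwards,
$$R^l=Q_0g,\qquad R^{j-1}=c^jv^j+R^j,\qquad f=R^0,$$
with vectors $c^j\in\mathbb R^q$ to be chosen. For later use we treat all targets $f+e$, where $\|e\|\le1$ and both $e$ and its Jacobian vanish on $X_0$. In step $j$, formula (2) then applies with $c=c^j$ and $R=R^j+e$.

The Jacobian $J$ of $R$ at $z_j$ does not depend on $e$. Since $q\ge d$, the matrix $J^T$ either has a kernel or is invertible. So there is a unit vector $\xi$ with $J^T\xi=-\lambda\nabla F(z_j)$ for some $\lambda\ge0$. As $F\ge0$ on the convex set $\Omega$ and $F(z_j)=0$, we obtain
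$$\xi\cdot R(x)\le C|x-z_j|^2\qquad(x\in\Omega).$$
Near $z_j$ we have $0<v^j\le1$. Away from $z_j$, (3) gives $|v^j|\le CP^j$, and $|R|\le CP^j$ holds everywhere. Using (3) once more, we find $v^j\,\xi\cdot R\le C(P^j)^2$ on $\Omega$, uniformly in $e$. For $c^j=t\xi$ with $t$ large, it follows that
$$|c^jv^j+R|^2\le t^2(v^j)^2+C(1+t)(P^j)^2<t^2\big((v^j)^2+(P^j)^2\big)$$
wherever $P^j>0$. So $z_j$ is the unique maximizer.

After $l$ steps the residual of $f$ is $Q_0g$. By Proposition 1, the algorithm continues with $x_1,x_2,\dots$.

**Case (T).** Carry out Section 2.2 with $\vartheta=0$, discarding $\psi_1$, $\bar g_1$ and the first component of every vector. This needs only $d\ge3$. Lemma 4 holds with the same proof, and both derivatives in (c) now vanish.

The estimate at far points is unchanged. At near points, the argument for (10) gives
$$\rho=O(\varepsilon\Sigma+\varepsilon\mu),\qquad v_n(x)=\Sigma+O(\varepsilon\mu),\qquad P_n(x)\ge c_0\mu/2.$$
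So $\rho=O(\varepsilon)P_{n-1}(x)$, and every gain is at most $(1+O(\varepsilon))|c|^2$. For small $\varepsilon$, the point $x_n$ is a permitted choice whenever $\|e\|\le\varepsilon/s_n$.

Define $f$ by the same recursion as before. In step $j\le l$ every gain is at most $(|c^j|+\|R^j\|+1)^2$, so any sufficiently large $c^j$ will do. For $q>1$, pad with zeros.

**The errors.** In both cases, (a) gives $\|Q_ng\|^2=\operatorname{tr}\Gamma_n^{-1}\asymp1/n$, and (b) gives $[Q_ng]\le C/n$. The directional derivative $b_2(y)\cdot\nabla(Q_ng_2)(y)=\|Q_ng_2\|^2$ is also of order $1/n$. Express it by difference quotients with a fixed small step along $d$ independent segments in $\Omega$ starting at $y$. Since second derivatives are $O(1/n)$, this shows $\sup_\Omega|Q_ng|\ge c/n$. □

We now pass to the class for which (1) is stated.

**Theorem 2 (Sharpness on $\mathcal H^q_M$)** *Let $\Omega$ be the body of Theorem 1, and let $K$ be admissible of order $r$. There is a $c>0$ such that for every $m\ge2$, some finite kernel expansion $f_m\in\mathcal H^q_1$ has a run with*
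$$\|f_m-f_m^m\|\ge c\,m^{-\frac12-\frac1{r-1}}.$$
*In case (E), its first $m$ steps are uniquely determined. The length of the expansion is bounded independently of $m$. For Gaussians and inverse multiquadrics, expansions of length $O(\log m)$ give the lower bound $c\,m^{-1/2}(\log m)^{-2}$.*

*Proof.* The target $f$ of Theorem 1 is $g$ plus a fixed finite expansion. Write $g$ in terms of derivatives along $d$ independent segments in $\Omega$ starting at $y$.

A one-sided difference formula with $r$ points and step $h$ has error $O(h^{r-1})$ in $\mathcal H$ and absolute coefficient sum $O(1/h)$. So $f$ can be approximated to accuracy $\tau$ with coefficient sum $M=O(\tau^{-1/(r-1)})$.

For Gaussians and inverse multiquadrics, $x\mapsto K_x$ is analytic. Here we instead differentiate the interpolant at the $k+1$ Chebyshev extremal points of each segment. The error decays geometrically in $k$, and the absolute weights sum to $O(k^2)$. Thus $M=O(\log^2(1/\tau))$.

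Let $W$ be the span of the representers of values and derivatives at $X_0$. It lies in the closed span of the translates centered in $\Omega$, so finitely many fixed translates have projections spanning $W$. A correction by these translates, with coefficients $O(\tau)$, turns our approximation into $f+e$ with $e\perp W$ and $\|e\|=O(\tau)$.

Take $\tau$ to be a small multiple of $1/m$, so that $\|e\|\le\varepsilon/s_m$. By Proposition 1 and the proof of Theorem 1, the first $m$ steps are unchanged. The error is at least $\|f-f^m\|-\|e\|\ge c\,m^{-1/2}$. Since scaling does not affect the selection, $f_m=(f+e)/M$ has the required properties. □

**Remark 1** For Matérn kernels, Theorem 2 bounds the worst-case exponent by $1/2+O(1/\nu)$ as $\nu\to\infty$. On the same scalar class, $f$-Greedy has exponent $1/2+\nu/d$ [5]. So the optimal rate proved in [5, Theorem 23] for $f/P$-Greedy and positive doubling measures does not extend to signed measures of bounded variation. Theorem 1 also attains the order of the bound $\min_{m<i\le2m}\sup_\Omega|f-f^i|\le Cm^{-1/2}\|f-f^{m+1}\|$ of [11, 16].

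## 3 Slow convergence on every convex body

The bodies above have corners. We now show that, with a tolerance, slow convergence can arise entirely in the interior. Consider the analytic kernels
$$K_\sigma(x,y)=\prod_{i=1}^d\operatorname{sech}\big(\sigma(x_i-y_i)\big),\qquad\sigma>0.$$
In the variables $z_i=\tanh\sigma x_i$, this is the normalized kernel of the Hardy space $H^2$ of the polydisc, in which the monomials are orthonormal. The centers will lie on a curve $z_2=h(z_1)$ supplied by the next lemma.

Fix $0<\delta<1/4$ and $0<\rho\le1/2$. For large $m$, put $\varepsilon=m^{-\delta}$ and $c=\varepsilon m^{-1/2}$, and let $k$ be minimal with $\rho^k\le\varepsilon c$. Given signs $\xi_i$, write
$$g(z)=c\sum_{i=0}^{2m}\xi_iz^i=g_0(z)+z^kh(z),\qquad\deg g_0<k.$$
On the univariate Hardy space, let $\mathcal T$ be multiplication by $h$, and let $\Pi_n$ retain the first $n$ Taylor coefficients. A *word of length $l$* is a product of $l$ factors $\mathcal T$ or $\mathcal T^*$, with copies of one $\Pi_n$ inserted anywhere.

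**Lemma 5 (Choice of signs)** *Fix $J\in\mathbb N$. For large $m$, the signs can be chosen so that $\sup_{|z|\le1}|h|\le\sqrt\varepsilon$ and the Taylor coefficients satisfy*
$$|(Wg)_i|\le c\sqrt\varepsilon$$
*for all $n\le m$, all words $W$ of length $1\le l\le J$, and all $i$. The only exception is $i=k$ when $W$ has exactly one more factor $\mathcal T^*$ than $\mathcal T$.*

*Proof.* Take independent random signs. Then $(Wg)_i=c^{l+1}\sum\xi_{n_0}\cdots\xi_{n_l}$, where the sum runs over a deterministic set of tuples in $\{0,\dots,2m\}^{l+1}$ satisfying
$$n_0+\sum_{s=1}^l\pm(n_s-k)=i.\tag{11}$$
The sign is $+$ for $\mathcal T$ and $-$ for $\mathcal T^*$.

Two tuples contribute to the second moment only if their $2l+2$ entries split into equal pairs. Each pairing leaves $l+1$ free values. These all cancel from (11) only if the first tuple is paired within itself with opposite signs, which forces the exceptional case. Otherwise (11) leaves at most $(2m+1)^l$ choices. Hence
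$$\mathbb E|(Wg)_i|^2\le C_Jc^{2l+2}m^l\le C_Jc^2\varepsilon^2 .$$

For polynomials of bounded degree in independent signs, each $L_p$ norm with $p<\infty$ is at most a constant times the $L_2$ norm [1]. So each asserted coefficient bound fails with probability $O(m^{-3})$. Only $O(m^2)$ of them concern coefficients that are not identically zero.

Finally, the Salem–Zygmund inequality [9] gives $\sup_{|z|\le1}|h|=O(\varepsilon\sqrt{\log m})$ with probability at least $1/2$. □

**Theorem 3 (Arbitrary convex bodies)** *Let $d\ge2$, let $\Omega$ be any convex body, and let $\gamma<1$ and $s>1/2$. If $\sigma$ is sufficiently small, then for all large $m$ there is a scalar finite $K_\sigma$-expansion $f\in\mathcal H^1_1$ for which Algorithm 1 has a run with*
$$\|f-f^m\|\ge m^{-s}.$$

*Proof.* Translate so that $0$ is an interior point, and pass to $H^2$. This preserves gains and errors, and changes coefficient sums by a factor of at most $2$ for small $\sigma$. In the new variables, $[-a,a]^d\subset\Omega\subset[-\rho,\rho]^d$, where $\rho\to0$ and $\rho/a$ stays bounded as $\sigma\to0$. Choose $\delta$ with $1/2+3\delta<s$, and assume $\rho<1-\gamma$.

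Call the first two variables $z,w$. All centers will have their other coordinates equal to zero, and no function below depends on those coordinates. Apply Lemma 5 with $J\ge2/\delta$, and set
$$f_*(z,w)=g_0(z)+wz^k,\qquad\text{so that}\quad f_*(z,h(z))=g(z).$$

**The confluent residual.** Let $n\le m$. The restriction of $\sum_ju_j(z)w^j$ to the curve $w=h(z)$ is $\sum_j\mathcal T^ju_j$. The function of least norm whose restriction has the same first $n$ coefficients as $g$ is therefore $\sum_jw^j\mathcal T^{*j}b$, where
$$b=\Big(I+\sum_{j\ge1}\Pi_n\mathcal T^j\mathcal T^{*j}\Pi_n\Big)^{-1}\Pi_ng .$$
Its difference $R$ from $f_*$ satisfies
$$R(z,h(z))=g-b-\sum_{j\ge1}\mathcal T^j\mathcal T^{*j}b,\qquad\partial_wR=z^k-\sum_{j\ge1}jw^{j-1}\mathcal T^{*j}b .$$

Expand $b$ in a Neumann series. Each of the two sums becomes a series of terms $Wg$, with at most $2^l$ terms of length $l\ge1$. Since $\|\mathcal T\|\le\sqrt\varepsilon$ and $\|g\|\le2\varepsilon$, lengths $l>J$ contribute $o(c)$ in norm. Lemma 5 handles the other terms. Its exception occurs only in $\partial_wR$, where it contributes $O(\rho^k)=o(c)$.

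The coefficients of $R(z,h(z))$ of index below $n$ vanish, and $b$ has no coefficients of index $n$ or more. Uniformly for $n\le m$ and $|z|,|w|\le\rho$, we conclude that
$$\Big|\frac{R(z,h(z))}{z^n}-c\,\xi_n\Big|\le\frac{c|z|}{1-|z|}+o(c),\qquad\partial_wR=o(c).\tag{12}$$

**The run.** Take centers $(t_j,h(t_j))$, $j=1,\dots,m$, with distinct real $t_j$ near $0$. Put $B_n(z)=\prod_{j\le n}(z-t_j)/(1-t_jz)$. As the $t_j$ tend to zero, divided differences converge to Taylor coefficients, so the residuals converge in norm to the confluent ones. By the maximum principle, (12) then holds for the actual residuals, with $B_n(z)$ in place of $z^n$, once the $t_j$ are small enough.

The functions $B_n(z)$ and $w-h(z)$ vanish at the first $n$ centers. The first has norm $1$ and the second has norm at most $2$. Thus
$$P_n(z,w)\ge\max\{|B_n(z)|,\ |w-h(z)|/2\}.$$
With (12), this gives $|R|/P_n\le(1+o(1))\,c/(1-\rho)$ throughout $\Omega$.

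On the other hand, restriction to the curve has operator norm at most $(1-\varepsilon)^{-1/2}$, so
$$P_n(z,h(z))\le|B_n(z)|\,\big((1-\varepsilon)(1-z^2)\big)^{-1/2}.$$
At the next center, therefore, $|R|/P_n\ge(1-o(1))c$. As $\gamma<1-\rho$, these centers form a run. This remains true if $f_*$ is changed by $o(c)$ in norm.

The function $g(z)$ interpolates $f_*$ at all centers, so the kernel interpolant has norm at most $\|g\|$. The final error is at least $\|f_*\|-\|g\|\ge1-2\varepsilon$.

**A finite expansion.** For $i\le k$, the monomial $z^i$ represents the $i$-th Taylor coefficient. Replace this functional by the $i$-th coefficient of the polynomial interpolant at $3k+1$ equidistant points of $[-a,a]$. The absolute weights sum to at most $C^ka^{-i}$. The formula is exact up to degree $3k$, so its error in $H^2$ is at most $C^ka^{2k}$.

Apply this in $z$ and $w$. For small $\rho$, we obtain a finite expansion within $\rho^k=o(c)$ of $f_*$, with coefficient sum $M\le(C/\rho)^{k+1}$. Here $C$ depends only on the original body. Since $\rho^{-(k-1)}<m^{1/2+2\delta}$, we have $M\le m^s/4$ for small $\rho$ and large $m$. Normalizing the coefficient sum completes the proof. □

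## 4 Comparison of VKOGA and WSOGA2

We use the following consequence of [16, Corollary 2(ii)]. Suppose the Kolmogorov widths of $\{K_x:x\in\Omega\}$ are $O(\exp(-cn^{1/d}))$. Then every sequence $z_1,z_2,\dots$ in $\Omega$ satisfies
$$\min_{j\le m}P_{\{z_1,\dots,z_{j-1}\}}(z_j)\le C\exp(-c'm^{1/d}).\tag{13}$$
The assumption holds for Gaussians and inverse multiquadrics [16, §2.1]. For $K_\sigma$ it follows by truncating power series.

**Corollary 1 (Exponential separation)** *For these kernels, WSOGA2 has error $O(\exp(-cm^{1/d}))$ on the targets of Theorems 1–3. In particular, for the fixed target of Theorem 1 with a Gaussian or an inverse multiquadric, reaching native space accuracy $\tau\to0$ takes*
$$\asymp\tau^{-2}\ \text{ centers with VKOGA},\qquad O\big(\log^d(1/\tau)\big)\ \text{ centers with WSOGA2}.$$

*Proof.* Let $R$ be the WSOGA2 residual just before a step that attains the minimum in (13). By the selection rule,
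$$\sup_\Omega|R|\le\Delta:=C\|f\|\exp(-c'm^{1/d}).$$
For any $\tilde f\in\mathcal H^q_M$, orthogonality gives
$$\|R\|^2=\langle f,R\rangle_{\mathcal H^q}\le qM\Delta+\|f-\tilde f\|\,\|f\|.$$
For Theorems 2 and 3, take $\tilde f=f$. For Theorem 1, difference quotients with step $\sqrt\Delta$ make the right-hand side $O(\sqrt\Delta)$. Later steps do not increase the error. The count for VKOGA follows from Theorem 1. □

**Remark 2** In the experiments of [17], the power function in the gain is replaced by $\max\{P_X,\theta\}$ with a small fixed $\theta>0$. The selected point then satisfies $|R(x)|\ge\theta\sup_\Omega|R|$, so the last proof applies with $\Delta/\theta$ in place of $\Delta$. This numerical safeguard thus changes the asymptotic worst-case behaviour from algebraic to $\exp(-cm^{1/d})$.

## 5 Conclusion & Perspectives

Both questions of [17] are answered in the worst case. Smoothness of the kernel and convexity of the domain do not improve the exponent in (1), and optimality in each step is compatible with needing exponentially more centers than WSOGA2. Faster general bounds require further assumptions, such as positivity as in [5], or a modified rule as in [15] and Remark 2.

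The results have three limitations. For exact maximization they require $q\ge d\ge4$ and a specially constructed body. The targets in $\mathcal H^q_M$ depend on $m$, while the fixed target of Theorem 1 contains derivatives of translates. Theorem 3 covers all convex bodies, but it uses a tolerance and one family of kernels. In particular, the rate for the Gaussian kernel on a cube or a ball in dimension $d\ge2$ is not determined here.
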